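# BEST ENTROPY ESTIMATES WITH MISSING MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best Boltzmann–Shannon entropy estimates $x_n$ of a strictly positive density on the circle are considered when the trigonometric moments at an arbitrary set of nonzero frequencies are never observed. Let $x_\infty$ solve the limiting problem. For densities of class $C^\sigma$ with $\sigma>1$, it is shown that $\|x_n-x_\infty\|_p=O(n^{-\alpha})$ for every missing set, where $\alpha=\frac12\min\{\sigma,2\}-\max\{0,\frac12-\frac1p\}$. This worst-case exponent is exact for all $\sigma>1$ and $1\le p\le\infty$. In particular, there are a strictly positive entire density and a missing set of density zero for which, on every arc and for every $\epsilon>0$, the uniform error is not $O(n^{-1/2-\epsilon})$ and $x_\infty$ is not Hölder continuous of order $\frac12+\epsilon$. Finally, $x_\infty$ can be unbounded for a strictly positive density that is Hölder continuous of every order below one.

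**Key words.** moment problem, entropy, missing moments, rate of convergence, saturation, singular multiplier

**AMS(MOS) subject classifications.** primary 41A25, 42A70; secondary 90C25, 94A17

## 1. Introduction

Let $\mathbb T=\mathbb R/\mathbb Z$ carry Lebesgue measure, and write $e(t):=\exp(2\pi it)$ and $\hat x(k):=\int x(t)e(-kt)\,dt$. For $0\le x\in L_1(\mathbb T)$ put
$$I(x):=\int x\log x .$$
Let $\bar x$ be a continuous, strictly positive density, not necessarily of mass one, and let $F\subset\{1,2,\dots\}$ be a set of *missing frequencies*. The best entropy estimate $x_n$ is the solution of
$$(\mathrm P_n)\qquad\begin{cases}\text{minimize}&I(x)\\ \text{subject to}&\hat x(k)=\hat{\bar x}(k),\quad 0\le k\le n,\ k\notin F,\\ &0\le x\in L_1(\mathbb T).\end{cases}$$
We allow $n=\infty$, denote the value by $V_n$, and call $x_\infty$ the *limit* of the pair $(\bar x,F)$. Incomplete Fourier data occur in spectral estimation and in crystallography (see, for example, [10] and [5]).

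Borwein and Lewis [4, Corollary 3.3] proved that these solutions exist and are unique, that $V_n\uparrow V_\infty$, and that $\|x_n-x_\infty\|_1\to0$. That theorem does not require the moments to determine $\bar x$. Their explicit rates, on the other hand, concern $F=\emptyset$, where $x_\infty=\bar x$. For $\bar x\in C^k$, $k\ge1$, they obtained errors $o(n^{-k})$ in $L_2$ and $o(n^{1/2-k})$ in $L_\infty$, and their bound decays geometrically when $\bar x$ is analytic. In the same case the analysis of Barron and Sheu [2] gives uniform convergence for Hölder orders above $\frac12$.

These arguments approximate a bounded logarithm by the constraint functions. When moments are missing the relevant logarithm is that of the unknown $x_\infty$, and with infinitely many constraints the usual exponential formula for the solution can fail [3]. We know of no earlier rate, or regularity result for $x_\infty$, that holds for all $F$.

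We determine how much of the theory survives. The results fall into three parts. First, for $\bar x\in C^\sigma$ with $\sigma>1$, we show in § 2 that $\|x_n-x_\infty\|_p=O(n^{-\alpha})$ uniformly in $F$, where
$$\alpha=\alpha(\sigma,p):=\tfrac12\min\{\sigma,2\}-\max\{0,\tfrac12-\tfrac1p\}.\tag{1}$$
Compared with the rates in [4], the smoothness is capped at two and then halved.

Second, and this is the main result, both losses really occur (§§ 3 and 4). They can occur on every arc, with a missing set of density zero. No prescribed decay of the Fourier coefficients of $\bar x$ removes the cap. The cause is that one missing moment can push $x_\infty$ to the boundary of the positive cone. Freeing frequencies near $N$ then lowers $I$ by about $N^{-2}$, by relaxing the constraint at the zeros. If the zeros are in a suitable arithmetic position, this gain can be obtained only through an oscillation that is far larger elsewhere.

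Third, we show in § 5 that $x_\infty$ can be unbounded when $\sigma<1$. The question of a priori uniform boundedness of the estimates is raised in [4, § 3, Note (4)]. For positive densities and arbitrary $F$ the critical smoothness is thus $\sigma=1$. We do not settle the critical case itself.

Throughout, $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$, and $C^\sigma$ is the usual Hölder space. For a finite set $B$ of positive integers, $T_B$ is the space of real trigonometric polynomials with spectrum in $\pm B$, and $\Pi_B$ is the Fourier projection onto it. We fix an even $\chi\in C^\infty(\mathbb R)$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. The letters $C,c$ denote positive constants. A quantity is *negligible* if it is $O(N^{-l})$ for every $l$. The Jackson and Bernstein inequalities may be found in [6].

## 2. Error bounds

In this section we assume
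$$0<\sigma\le2,\qquad \|\bar x\|_{C^\sigma}\le A,\qquad \bar x\ge1/A,\tag{2}$$
and constants depend only on $\sigma$ and $A$. We use two familiar devices. One is smoothing by a positive kernel, as in the analysis of moment hierarchies [1], [8]. The other is comparison of a minimizer with its translates, as in the method of difference quotients.

**LEMMA 2.1.** *Let $\kappa$ be a symmetric probability measure on $\mathbb T$ and let $0\le y\in L_1$. If $\kappa*(y-\bar x)$ has spectrum in $\pm F$, then*
$$V_\infty\le I(\kappa*y)+C\int\langle s\rangle^\sigma\,d\kappa(s).$$

*Proof.* Put $r:=\bar x-\kappa*\bar x$. By symmetry and (2), $|r|\le\epsilon\bar x$ with $\epsilon:=C\int\langle s\rangle^\sigma d\kappa$. We may assume $\epsilon>0$. Then $0\le\bar x+r/\epsilon\le2\bar x$, and
$$\frac1{1+\epsilon}\,\kappa*y+\frac\epsilon{1+\epsilon}\,(\bar x+r/\epsilon)$$
is feasible for $(\mathrm P_\infty)$. Now use convexity and the fact that $I$ is bounded below. □

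**THEOREM 2.2.** *Assume* (2). *For every $F$ and $n\ge1$,*
$$V_\infty-V_n\le Cn^{-\sigma},\qquad\|x_n-x_\infty\|_1\le Cn^{-\sigma/2}.$$
*If $\sigma>1$, then also $\|x_n\|_\infty\le C$, and for $1\le p\le\infty$, with $\alpha$ given by* (1),
$$\|x_n-x_\infty\|_p\le Cn^{-\alpha},\qquad\|x_\infty(\cdot+s)-x_\infty\|_p\le C\langle s\rangle^{\alpha}.$$

*Proof.* Let $\kappa$ be a Jackson kernel of degree at most $n$, so that $\int\langle s\rangle^\sigma d\kappa\le Cn^{-\sigma}$. Lemma 2.1 applies with $y=x_n$, and $I(\kappa*x_n)\le V_n$ by Jensen's inequality. This gives the first bound.

Since $(u\log u)''=1/u$ and $(a-b)^2/\max\{a,b\}\ge(\sqrt a-\sqrt b)^2$, we have
$$I\big(\tfrac12(x+y)\big)\le\tfrac12I(x)+\tfrac12I(y)-\tfrac18\|\sqrt x-\sqrt y\|_2^2.\tag{3}$$
The midpoint of $x_n$ and $x_\infty$ is feasible for $(\mathrm P_n)$, so
$$\|\sqrt{x_n}-\sqrt{x_\infty}\|_2^2\le4(V_\infty-V_n)\le Cn^{-\sigma}.\tag{4}$$
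The $L_1$ bound follows by the Cauchy–Schwarz inequality.

Next apply Lemma 2.1 with $y=x_\infty$ and $\kappa=\frac12(\delta_{s/2}+\delta_{-s/2})$. By (3), the function $f=\sqrt{x_\infty}$ satisfies
$$\|f(\cdot+s)-f\|_2\le C\langle s\rangle^{\sigma/2}.\tag{5}$$
So does $\sqrt{x_n}$, because $x_n$ is the limit for the missing set $F\cup(n,\infty)$.

Let $\sigma>1$. Taking $s=1/(4m)$ shows that any $f$ satisfying (5) has $\sum_{m<|k|\le2m}|\hat f(k)|^2\le Cm^{-\sigma}$. Summing over dyadic blocks, as in Bernstein's theorem on absolute convergence, gives
$$\|f\|_\infty\le Cm^{1/2}\|f\|_2+Cm^{(1-\sigma)/2}\qquad(m\ge1).$$
Apply this to $\sqrt{x_n}$ and $\sqrt{x_\infty}$ with $m=1$, to their difference with $m=n$, and to $\sqrt{x_\infty}(\cdot+s)-\sqrt{x_\infty}$ with $m=1/\langle s\rangle$. Together with (4) and (5), this proves the remaining bounds for $p=2$ and $p=\infty$. Hölder's inequality gives the other cases. □

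**COROLLARY 2.3.** *Suppose the densities $\bar x^j$ satisfy* (2) *and converge uniformly to $\bar x$. Suppose the sets $F^j$ eventually agree with $F$ on each bounded interval. Then, for each $n\le\infty$, the corresponding solutions $x_n^j$ converge to $x_n$ in $L_1$, and uniformly if $\sigma>1$.*

*Proof.* For finite $n$, let $S$ be the span of the real constraint functions. The solution is the unique feasible function $e^f$ with $f\in S$ [4, Theorem 4.2]. The map taking $f\in S$ to the orthogonal projection of $e^f$ onto $S$ has positive definite derivative, so the inverse function theorem applies. The case $n=\infty$ then follows from Theorem 2.2. □

## 3. Zeros of the limit

In this section $\bar x$ is a strictly positive trigonometric polynomial and $F$ is finite. The limit, which we now denote by $x$, is a nonzero trigonometric polynomial in $\bar x+T_F$, so $\log x\in L_1$. Constants may depend on the pair.

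Write $D(y,\tilde x):=\int\big(y\log(y/\tilde x)-y+\tilde x\big)$. For bounded nonnegative functions with $\int y=\int x$ and $\log\tilde x\in L_1$,
$$I(y)-I(x)=\int(y-x)\log\tilde x+D(y,\tilde x)-D(x,\tilde x),\qquad 0\le D(y,\tilde x)\le\int\frac{(y-\tilde x)^2}{\tilde x}.\tag{6}$$
The optimality condition involves a singular measure, as is usual for integral functionals [9].

**LEMMA 3.1.** *A nonnegative $x\in\bar x+T_F$ is the limit of $(\bar x,F)$ if and only if there is a measure $\nu\ge0$ on the zeros of $x$ with*
$$\Pi_F\log x=\Pi_F\nu.\tag{7}$$
*Such a* multiplier *$\nu$ can be chosen so that the evaluations at its atoms are linearly independent on $T_F$.*

*Proof.* If (7) holds, then (6) gives $I(y)-I(x)=\int y\,d\nu+D(y,x)\ge0$ for all feasible $y$.

Conversely, let $x$ be optimal, and let $g\in T_F$ be positive on its zeros. Then $x+\epsilon g$ is feasible for small $\epsilon>0$, and differentiation, justified by monotone convergence, gives $\int g\log x\ge0$. Adding small multiples of $\bar x-x$ extends this to those $g$ that are nonnegative on the zeros. The Farkas lemma now gives $\nu$, and Carathéodory's theorem for cones gives the last assertion. □

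**DEFINITION 3.2.** A pair as above is *active* if $1\in F$ and $\widehat{\log x}(1)\ne0$. An active pair is *regular* if the zeros $z_1,\dots,z_m$ of $x$ all have order two, the evaluations at them are independent on $T_F$, and the multiplier $\nu=\sum w_i\delta_{z_i}$ has all $w_i>0$.

By (7), the multipliers of an active pair are nonzero. For a regular pair, $z(t)$ denotes a zero nearest to $t$, and $\rho(t):=\langle t-z(t)\rangle$. Thus $c\rho^2\le x\le C\rho^2$.

**EXAMPLE 3.3.** Take $F=\{1\}$ and
$$x(t):=(1-\cos2\pi t)(13+12\cos2\pi t)^2,\qquad\bar x_*(t):=x(t)+\cos2\pi t\ge1 .$$
Since $x=\frac12|1-e(t)|^2|3+2e(t)|^4$, we have $\widehat{\log x}(1)=-1+\frac43=\frac13$. Hence $(\bar x_*,\{1\})$ is regular, with limit $x$ and multiplier $\frac13\delta_0$.

The next two lemmas show that the zeros can be moved, and that a pair stays active when high frequencies are freed.

**LEMMA 3.4.** *Let $(\bar x,F)$ be active, with a multiplier $\sum_1^mw_i\delta_{z_i}$ having positive weights and independent evaluations. Suppose $z_i^j\to z_i$ and $w_i^j\to w_i$. Then for large $j$ there are regular pairs $(\bar x^j,F)$ with multipliers $\nu^j=\sum w^j_i\delta_{z_i^j}$, such that the $\bar x^j$ have bounded degree and converge to $\bar x$.*

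*Proof.* Factor $x=y\prod\sin^2\pi(t-z_i)$, where $y\ge0$ is a trigonometric polynomial, and put $y^j:=(y+1/j)\prod\sin^2\pi(t-z_i^j)$. Then $\log y^j\to\log x$ in $L_1$. The map $u\mapsto\Pi_F\log(1+u)$ on $T_F$ has the identity as its derivative at $0$. Hence there are $u^j\to0$ in $T_F$ with
$$\Pi_F\log(1+u^j)=\Pi_F(\nu^j-\log y^j).$$
Set $x^j:=y^j(1+u^j)$ and $\bar x^j:=\bar x+x^j-x$. By Lemma 3.1, $x^j$ is the limit of $(\bar x^j,F)$ for large $j$. Positivity of $\bar x^j$, activity and independence hold by continuity. □

**LEMMA 3.5.** *Let $(\bar x,F)$ be regular, and fix $K\ge1$ and $1<\sigma\le2$. Suppose $B_N\subset[N,KN]$ and $v_N\in T_{[N,KN]}$, with $\|v_N\|_{C^\sigma}\to0$. Then the limit $y_N$ of $(\bar x+v_N,F\cup B_N)$ satisfies $\|\log y_N-\log x\|_1\to0$. In particular, this pair is active for large $N$.*

*Proof.* Write $y=y_N$ and $a:=(\sigma-1)/2$. The two pairs have the same estimate $x_{N-1}$, so $\|y-x\|_\infty\le CN^{-a}$ by Theorem 2.2. Thus $y=x+g+h$, where $g\to0$ in $T_F$ and $h\in T_{[N,KN]}$ is bounded. Outside $U:=\{\rho\le N^{-a/3}\}$ we have $y/x\to1$ uniformly. Fix a constant $Y\ge\|y\|_\infty$ and put $u:=\log(Y/y)\ge0$. Since $|U|\to0$, it suffices to show that $\int_Uu\to0$.

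Let $J$ be an arc of length $\delta:=N^{-1+a/6}$ that meets $U$. For large $N$ we have $(x+g)''\ge c$ on $J$. Let $\psi$ be $\chi$ rescaled to $J$. As $N\delta$ is a positive power of $N$, the integral $\int h\psi''$ is negligible. Hence $\int y\psi''\ge c\delta$. Since $\|\psi''\|_1\le C/\delta$, some $t_1\in J$ has $y(t_1)\ge c\delta^2$.

For large $N$ the degree of $y$ is at most $KN$. The Poisson inequality for bounded analytic functions in a half-plane therefore gives, for complex $\zeta$ with real part $t$ and imaginary part $s\neq0$,
$$\log|y(\zeta)|\le\log Y+2\pi KN|s|-\frac1\pi\int_{\mathbb R}\frac{|s|\,u(\xi)}{s^2+(t-\xi)^2}\,d\xi .$$
Restrict the integral to $J$ and average over the circle $|\zeta-t_1|=\delta$. By subharmonicity,
$$\log y(t_1)\le\log Y+2\pi KN\delta-\frac c\delta\int_Ju .$$
Thus $\int_Ju\le C\delta N^{a/6}$. Covering $U$ by $O(N^{-a/3}/\delta)$ such arcs gives $\int_Uu\le CN^{-a/6}$. □

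We now estimate the change in $I$ when high frequencies are freed.

**LEMMA 3.6.** *Let $(\bar x,F)$ be regular and let $\eta>0$ be small. Suppose $y=x+g+h\ge0$ is bounded, $g\in T_F$, and $\hat h(k)=0$ for $|k|<\eta^{-1/2}$. Then*
$$-C\eta^{3/2}\le I(y)-I(x)-\int g\,d\nu\le C\eta^{3/2}+C\int\frac{(g+h)^2}{\rho^2+\eta}.$$

*Proof.* Put $M:=\eta^{-1/2}$ and define $\log\tilde x:=\sum_k\chi(k/M)\widehat{\log x}(k)e(kt)$. We claim that
$$\tilde x\ge c(\rho^2+\eta),\qquad|\tilde x-x|\le C\eta.\tag{8}$$
The function $\log x$ is the sum of a smooth function and the translates by $z_1,\dots,z_m$ of
$$\log(4\sin^2\pi t)=-\sum_{k\ne0}e(kt)/|k|.$$
Inserting the factors $\chi(k/M)$ changes the smooth function by $O(M^{-2})$. It changes the displayed series by $O((M\langle t\rangle)^{-2})$, by two summations by parts, because the second differences of $(1-\chi(k/M))/|k|$ have absolute sum $O(M^{-2})$. For $\langle t\rangle\le1/M$ the modified series equals $-2\log M+O(1)$. Hence $|\log(\tilde x/x)|\le C\eta/\rho^2$ where $\rho^2\ge\eta$, and $c\eta\le\tilde x\le C\eta$ elsewhere. This proves (8).

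If $M\ge2\max F$, then $\int(y-x)\log\tilde x=\int g\log x=\int g\,d\nu$. The result follows from (6), (8), and $\int(\rho^2+\eta)^{-1}\le C\eta^{-1/2}$. □

To treat smoothness below two we shall sharpen the zeros slightly. Given a regular pair, $1<\tau\le2$, and a large integer $N$, put
$$\eta:=N^{-\tau},\qquad v(t):=\begin{cases}0,&\tau=2,\\[2pt] \displaystyle-\frac\eta N\sum_{i=1}^m\sum_{k=3N+1}^{4N}\cos2\pi k(t-z_i),&\tau<2.\end{cases}\tag{9}$$
Then $\|v\|_\infty\le m\eta$, so $\|v\|_{C^\sigma}\to0$ for $\sigma<\tau$ by Bernstein's inequality. The mean of the $N$ functions $\cos2\pi kt$ has modulus at most $|\sin\pi Nt|/(N|\sin\pi t|)$. This is bounded both by $1-c\min\{1,N\langle t\rangle\}^2$ and by $1/(2N\langle t\rangle)$. With $\rho_N:=\min\{1,N\rho\}$, it follows that
$$x(t)+v(t)-v(z(t))\ge c(\rho^2+\eta\rho_N^2)-C\eta/N.\tag{10}$$
When $\tau=2$, (10) holds because $\eta\rho_N^2\le\rho^2$.

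**PROPOSITION 3.7.** *In this setting, suppose that for each large $N$ there are $B\subset[N,2N]$ and $H\in T_B$ such that, with constants independent of $N$,*
$$|H(z_i)|\le C\eta,\qquad|H(t)-H(z(t))|\le C(\eta\rho_N+\rho^2+\eta/N),\tag{11}$$
$$\int\frac{H^2}{\rho^2+\eta}\le C\eta,\qquad\int H\,d\nu\ge c\eta.\tag{12}$$
*Write the limit of $(\bar x+v,F\cup B)$ as $y=x+g+v+h$, with $g\in T_F$ and $h\in T_B$. Then for large $N$,*
$$I(y)\le I(x)-\int v\,d\nu-c\eta,\qquad\int h\,d\nu\ge c\eta.$$

*Proof.* Fix a small $\epsilon>0$. By independence of the evaluations, there is $g_0\in T_F$ with $\|g_0\|_{C^1}\le C\eta$ and
$$g_0(z_i)=-v(z_i)-\epsilon H(z_i)+\epsilon^{3/2}\eta .$$
Put $\tilde y:=x+g_0+v+\epsilon H$. By (10) and (11),
$$\begin{aligned}\tilde y&\ge c(\rho^2+\eta\rho_N^2)-C\epsilon(\eta\rho_N+\rho^2)-C\eta\rho-C\eta/N+\epsilon^{3/2}\eta\\&\ge\big(\epsilon^{3/2}-C\epsilon^2-o(1)\big)\eta>0 .\end{aligned}$$
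So $\tilde y$ is feasible. By Lemma 3.6 and (12),
$$I(y)-I(x)\le I(\tilde y)-I(x)\le-\int v\,d\nu-\big(c\epsilon-C\epsilon^{3/2}-C\epsilon^2-o(1)\big)\eta,$$
which gives the first assertion.

Since $y\ge0$ at the zeros of $x$, we have $\int g\,d\nu\ge-\int(v+h)\,d\nu$. The lower bound in Lemma 3.6 now gives the second assertion. □

Already a single missing moment destroys geometric convergence.

**COROLLARY 3.8.** *For the trigonometric polynomial $\bar x_*$ of Example 3.3, with $F=\{1\}$ and $n$ large,*
$$cn^{-2}\le V_\infty-V_n\le Cn^{-2},\qquad\|x_n-x_\infty\|_1\ge cn^{-2}.$$

*Proof.* The upper bound is Theorem 2.2. Apply Proposition 3.7 with $\tau=2$, $N=n+1$, $B=\{N\}$ and $H=\eta\cos2\pi Nt$. As $y$ is feasible for $(\mathrm P_n)$, we get $V_n\le V_\infty-c\eta$. Lemma 3.6, applied to $x_n$, then gives $\int\Pi_F(x_n-x_\infty)\,d\nu\le-c\eta$, and the last bound follows. □

## 4. Sharpness of the error bounds

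Fix $1<\sigma\le2$. If $\sigma<2$, let $X:=C^\sigma$. If $\sigma=2$, fix any numbers $0<\gamma_k\le(k+2)^{-4}$, and let $X$ be the Banach space of real functions with finite norm $\sup_{k\ge0}|\hat f(k)|/\gamma_k$. In both cases $X$ contains the trigonometric polynomials, embeds continuously in $C^\sigma$, and satisfies $\|f\|_\infty\le\|f\|_X$.

The distance between two pairs will be
$$\|\bar x-\bar x'\|_X+\sup_{n\ge1}\frac{|(F\triangle F')\cap[1,n]|}{n}.$$
Sets at distance less than $1/n$ agree on $[1,n]$, so this metric is complete. A limit of finite sets has density zero.

Put $\theta:=\sqrt2$ and $\omega:=\sqrt3$. We use two classical facts: $\langle j\theta\rangle\ge c/|j|$ for integers $j\ne0$, and the sequence $(n\theta,n\omega)$ is equidistributed in $\mathbb T^2$.

**DEFINITION 4.1.** A regular pair is *aligned to order $r$* if its zeros are $z_i=n_i\theta\pmod1$, with integers $n_i$, and
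$$R(\xi):=\sum_iw_ie(n_i\xi)$$
has a zero of order exactly $r$ at $\omega$.

For such a pair, $\int e(kt)\,d\nu=R(k\theta)$ is very small whenever $k\theta$ is near $\omega$. High-order cancellation of measures on a lattice also underlies the lower bounds for superresolution in [7]. Here the measure has to be the multiplier of an entropy problem.

**LEMMA 4.2.** *For each $r\ge1$, every active pair can be approximated arbitrarily closely by pairs aligned to order at least $r$.*

*Proof.* By Lemma 3.4 we may start from a regular pair $(\bar x,F)$.

We first make the atoms of the multiplier small. Let $K:=24r$, add $\{N,2N,\dots,KN\}$ to $F$, and let $\mu$ be any multiplier of the new pair. This pair tends to the old one as $N\to\infty$. By Lemma 3.5 and (7), it is active, $\mu(\mathbb T)\ge|\hat\mu(1)|\ge c$, and $\hat\mu(jN)\to0$ for $1\le j\le K$. Integrate against $\mu$ the Fejér kernel of degree $K$, evaluated at $N(t-z)$. This gives
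$$(K+1)\,\mu(\{z\})\le\mu(\mathbb T)+o(1)$$
uniformly in $z$. Fix a large $N$, and choose $\mu=\sum_1^m w_i\delta_{z_i}$ with independent evaluations. Then $0<w_i\le\mu(\mathbb T)/(12r)$.

Distribute the atoms among $3r$ classes, always adding to a lightest class. Each class receives between $\frac34$ and $\frac54$ of the mean mass, so any three class masses are the sides of a nondegenerate triangle. Group the classes into $r$ triples. Give each atom in the $u$th triple the label $u_i:=u$, and let $\zeta_i$ be the unit complex number giving the direction of its side of the oriented triangle. The real-linear map
$$\mathbb R^m\ni b\mapsto\Big(\sum_ib_i\zeta_iu_i^s\Big)_{s=0}^{r-1}\in\mathbb C^r\tag{13}$$
annihilates $w$. It is onto, because the directions in each triple span $\mathbb C$ over $\mathbb R$ and the Vandermonde matrix of $1,\dots,r$ is invertible.

By equidistribution, as $M\to\infty$ we can choose integers $n_i$ with
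$$n_i/M\to u_i,\qquad n_i\theta\to z_i\ \text{in }\mathbb T,\qquad e(n_i\omega)\to\zeta_i .$$
Since (13) is onto, there are weights $w_i'\to w_i$ with $\sum_iw_i'e(n_i\omega)(n_i/M)^s=0$ for $0\le s<r$. Lemma 3.4 gives regular pairs with these zeros and weights. The corresponding $R$ vanishes at $\omega$ to order at least $r$, and to finite order because $R(0)>0$. □

**PROPOSITION 4.3.** *Let $(\bar x,F)$ be aligned to order $r$, and let $\tau,\eta,v$ be as in* (9). *Fix $\lambda$ with $3/r\le\lambda\le1$, an exponent $1\le p<\infty$, and a real $\psi\in C^\infty(\mathbb T)$ with $\int\psi=1$. For large $N$ there is $B\subset[N,2N]$, with $|B|=o(N)$, such that the limits $y$ of $(\bar x+v,F\cup B)$ and $y_0$ of $(\bar x+v,F)$ satisfy*
$$\|\psi y-f\|_p\ge cN^{-\tau/2+\lambda(1/2-1/p)-6/r}.\tag{14}$$
*Here $f$ may be $\psi y_0$ or any trigonometric polynomial of degree at most $N/2$.*

*Proof.* Put
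$$L:=N^\lambda,\qquad\beta:=(\eta/L)^{1/(2r+6)},\qquad a:=\eta\beta^{-r}.$$
Then $\beta$ is a fixed negative power of $N$, and
$$\beta\ge N^{-3/(2r)},\qquad\beta L\ge N^{\lambda/2},\qquad a\beta^{-3}=(\eta L)^{1/2}\le1.\tag{15}$$
Let
$$B:=\{k\in[N,N+L]:\langle k\theta-\omega\rangle\le\beta\}.$$
The points $k\theta$ with $k\in[N,N+L]$ are $c/L$-separated, so $|B|\le C\beta L=o(N)$. For $L'=L$ or $L/2$, define
$$W_{L'}(t):=\sum_k\chi\Big(\frac{k-N-L/2}{L'}\Big)e(kt).$$
Summation by parts gives $|W_{L'}(t)|\le C_lL(1+L\langle t\rangle)^{-l}$ for every $l$.

*Step 1: a test function.* Let $W:=W_{L/2}/W_{L/2}(0)$, so that $|W|\le1$, $|W'|\le4\pi N$ and $\|W\|_2\le CL^{-1/2}$. Let
$$G(u):=u^r\int_{\mathbb R}\chi(\xi)e(u\xi)\,d\xi .$$
This is a Schwartz function whose Fourier transform is supported in $[-1,1]$. Since $R^{(r)}(\omega)\ne0$, we can choose $|\zeta|=1$ with $\zeta\sum_iw_in_i^re(n_i\omega)>0$. Define
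$$H:=\operatorname{Re}\Big(\zeta\sum_{j\in\mathbb Z}H_j\Big),\qquad H_j(t):=a\,e(j\omega)\,G(\beta j)\,W(t-j\theta).$$
The $k$th Fourier coefficient of $\sum H_j$ is $a\hat W(k)\sum_jG(\beta j)e(j(\omega-k\theta))$. By Poisson summation it vanishes unless $k\in B$. Thus $H\in T_B$.

The $m$ terms with $j=n_i$ satisfy $|H_j|\le C\eta$ and $|H_j'|\le C\eta N$. Moreover,
$$H_{n_i}(z_i)=\eta\Big(n_i^re(n_i\omega)\int\chi+o(1)\Big),\qquad H_{n_i}(z_{i'})=o(\eta)\quad(i'\ne i).$$
Their contribution to $H$ therefore satisfies (11) and (12).

For any other $j$ we have $\rho(j\theta)\ge c/(1+|j|)$. If $\rho(t)\ge\rho(j\theta)/2$, then $1\le C(1+|j|)^2\rho(t)^2$. Otherwise $\langle t-j\theta\rangle\ge\rho(j\theta)/2$, so $|W(t-j\theta)|\le C_l((1+|j|)/L)^l$. Since $\sum_j|G(\beta j)|(1+|j|)^l\le C_l\beta^{-l-1}$, these terms have total modulus at most
$$C\rho(t)^2S(t)+C_la\beta^{-1}(\beta L)^{-l},\qquad S(t):=a\sum_j|G(\beta j)|(1+|j|)^2|W(t-j\theta)|.$$
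By (15), the second summand is $O(\eta/N)$ for a suitable $l$, and
$$\|S\|_\infty\le Ca\beta^{-3}\le C,\qquad\|S\|_2\le Ca\beta^{-3}L^{-1/2}=C\eta^{1/2}.$$
Hence $H$ satisfies (11) and (12). By Proposition 3.7, the component $h\in T_B$ of $y$ has $\int h\,d\nu\ge c\eta$.

*Step 2: a functional of small norm.* Let $\Phi(\xi):=R(\xi)\,\chi(\langle\xi-\omega\rangle/(2\beta))$. By alignment, $\|\Phi\|_{C^1}\le C\beta^{r-1}$, and so $\sum_j|\hat\Phi(j)|\le C\beta^{r-1}$. The functional
$$\Lambda(f):=\sum_k\hat f(k)\hat W_L(k)\Phi(k\theta)=\sum_j\hat\Phi(j)\,(f*W_L)(j\theta)$$
therefore satisfies
$$|\Lambda(f)|\le C\beta^{r-1}L^{1/p}\|f\|_p.\tag{16}$$
On $B$ we have $\hat W_L(k)\Phi(k\theta)=R(k\theta)$, so $2\operatorname{Re}\Lambda(h)=\int h\,d\nu\ge c\eta$.

The functional involves only frequencies $k\in(N/2,5N/2)$ with $\langle k\theta-\omega\rangle\le2\beta$. Fix such a $k$. Any other $k'\in B$ has $\langle(k-k')\theta\rangle\le3\beta$, and hence $|k-k'|\ge c/\beta$. The remaining frequencies of $y$, and all those of $y_0$, lie in $-B$, in $\pm(3N,4N]$, or in a fixed finite set. They are thus at distance at least $N/3$ from $k$.

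Now $y$ and $y_0$ are bounded by Theorem 2.2, and $\hat\psi$ decays rapidly. It follows that $\widehat{\psi y}(k)-\hat h(k)$ and $\widehat{\psi y_0}(k)$ are negligible, uniformly in $k$. Consequently $|\Lambda(\psi y-f)|\ge c\eta$ for each $f$ in the statement. By (16),
$$\|\psi y-f\|_p\ge c\eta\beta^{1-r}L^{-1/p}=c\beta^4\eta^{1/2}L^{1/2-1/p},$$
and (15) gives (14). □

We can now prove the main result.

**THEOREM 4.4.** *Let $1<\sigma\le2$. There are a strictly positive $\bar x\in C^\sigma$ and a set $F$ of density zero with the following properties on every open arc $J$.*

(a) *For all $1\le p\le\infty$ and $\epsilon>0$,*
$$\limsup_{n\to\infty}\,n^{\alpha(\sigma,p)+\epsilon}\,\|x_n-x_\infty\|_{L_p(J)}=\infty .$$

(b) *The limit $x_\infty$ is not Hölder continuous on $J$ of any order greater than $(\sigma-1)/2$.*

*When $\sigma=2$, given any positive sequence $(\gamma_k)$, we may require $|\hat{\bar x}(k)|\le\gamma_k$ for all $k\ge4$. In particular, $\bar x$ may be taken entire.*

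*Proof.* We may decrease the $\gamma_k$ so that $\gamma_k\le(k+2)^{-4}$. Let $\mathcal X$ be the closure of the set of active pairs with $\|\bar x-\bar x_*\|_X<\frac12$. It is a complete metric space, nonempty by Example 3.3. Its pairs have missing sets of density zero and satisfy (2) with a common constant. When $\sigma=2$ they also have the required decay, since $\bar x_*$ has degree three.

Fix $p<\infty$, $\epsilon>0$, an integer $n_0$, and $\psi$ as in Proposition 4.3. Let $\mathcal U$ and $\mathcal V$ be the sets of pairs in $\mathcal X$ for which, respectively,
$$\|\psi(x_n-x_\infty)\|_p>n^{-\alpha-\epsilon}\qquad\text{and}\qquad\min_{\deg f\le n}\|\psi x_\infty-f\|_p>n^{-\alpha-\epsilon}$$
hold for some $n\ge n_0$. Both sets are open by Corollary 2.3.

To see that they are dense, take $\tau=2$ if $\sigma=2$, and otherwise take $\tau\in(\sigma,2)$ close to $\sigma$. Take $\lambda=1$ if $p\ge2$, and otherwise take $\lambda$ small. We can then choose $r_0\ge3/\lambda$ so that the exponent in (14) exceeds $-\alpha-\epsilon/2$ for all $r\ge r_0$. By Lemma 4.2, the pairs aligned to order at least $r_0$, with $\|\bar x-\bar x_*\|_X<\frac12$, are dense in $\mathcal X$.

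Apply Proposition 4.3 to one of them. The two resulting pairs converge to it as $N\to\infty$, and by Lemma 3.5 they eventually lie in $\mathcal X$. With $n:=\lfloor N/2\rfloor$, inequality (14) puts the first pair in $\mathcal V$. The two pairs have the same estimate $x_n$, and
$$\|\psi(y-y_0)\|_p\le\|\psi(x_n-y)\|_p+\|\psi(x_n-y_0)\|_p .$$
So at least one of them lies in $\mathcal U$.

Let $p$ and $\epsilon$ range over rationals and $n_0$ over the integers. Let $\psi$ range over a countable family with a member supported in every open arc. By Baire's theorem some pair belongs to all the sets $\mathcal U$ and $\mathcal V$. This gives (a) for rational $p$. The other values follow from Hölder's inequality and the continuity of $\alpha$ in $1/p$.

Finally, suppose $x_\infty$ were Hölder continuous on $J$ of order $s$, where $(\sigma-1)/2<s<1$. For $\psi$ supported in $J$, Jackson's theorem would approximate $\psi x_\infty$ uniformly with error $O(n^{-s})$. This contradicts membership in the sets $\mathcal V$ once $p$ is so large that $\alpha(\sigma,p)<s$. □

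*Notes.* (1) The entire example belongs to every $C^\sigma$. Together with Theorem 2.2, it shows that (1) is also the exact worst-case exponent for $\sigma>2$.

(2) Part (b) is sharp, since Theorem 2.2 shows that $x_\infty$ is always Hölder continuous of order $(\sigma-1)/2$.

(3) By (4) and part (a) with $p=1$, the gap $V_\infty-V_n$ in these examples is not $O(n^{-\sigma-\epsilon})$ for any $\epsilon>0$.

## 5. An unbounded limit

For $\sigma<1$ a direct construction is possible. We add narrow spikes to the limit, and cancel their effect on the optimality condition by altering its logarithm where the density is very small.

Put $S(t):=\sin^2\pi t$. Call $(x,F)$ *admissible* if $F$ is finite, $x=Se^f$ with $f\in C^\infty(\mathbb T)$, and $\Pi_F\log x=0$. By (6), such an $x$ is the limit of $(\bar x,F)$ whenever $\bar x-x\in T_F$.

**LEMMA 5.1.** *Let $(x,F)$ be admissible, $0<\sigma<1$, and $\epsilon>0$. There are an admissible $(x^+,F\cup B)$ and $h\in T_B$ such that*
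$$\|x^+-x-h\|_{C^\sigma}<\epsilon,\qquad\|h\|_1<\epsilon,\qquad|B|<\epsilon\min B,\qquad x^+(\tfrac12)>\tfrac65x(\tfrac12).$$

*Proof. Step 1: flattening the zero.* Let $A:=x(\frac12)/4$. Choose an integer $b\ge\max F$ so large that $\sigma(2b+3)<2b$ and $3AS^{b-1}<e^f$ on $\mathbb T$. The latter is possible because $e^{f(1/2)}=4A$ and $S<1$ away from $\frac12$.

As $\delta\to0$, the functions $x_\delta:=x\,(S/(S+\delta))^{b-1}$ tend to $x$ in $C^1$, and their logarithms tend to $\log x$ in $L_1$. Replace $x$ by $x_\delta\exp(-\Pi_F\log x_\delta)$ for a small fixed $\delta$. After this arbitrarily small change in $C^1$, we may assume
$$x=Ge^f,\qquad G:=S^b,\qquad f\in C^\infty,\qquad e^f>3A,\qquad\Pi_F\log x=0 .$$
Constants may now depend on $b$ and $f$.

*Step 2: the spikes.* Let $q$ be a large even integer, $N:=q^{2b+3}$, and $M:=N/q$. Define
$$\Gamma(t):=\frac{\sum_k\chi(2k/M-3)\cos2\pi kqt}{\sum_k\chi(2k/M-3)},\qquad h:=AG\Gamma .$$
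Then $|\Gamma|\le1$, $\Gamma(\frac12)=1$, $|\Gamma'|\le4\pi N$, and $|\Gamma(t)|\le C_l(1+M\langle qt\rangle)^{-l}$. Hence $\|h\|_1\to0$. Moreover $h\in T_B$, where
$$B:=\{kq+j:\ M\le k\le2M,\ |j|\le b\},\qquad|B|\le CN/q .$$

*Step 3: restoring optimality approximately.* Let $\mathcal L_i$, $|i|\le b$, be the trigonometric Lagrange polynomials of degree $b$ for the nodes $i/q$. The product formula gives $\|\mathcal L_i\|_\infty\le Cq^{2b}$. Fix $C_0$ with $q\|\mathcal L_i\|_\infty\le\frac12(C_0q)^{2b+1}$, and put
$$\Theta(t):=C_0q\sum_{|i|\le b}\chi\big(\tfrac12M\langle t-i/q\rangle\big),\qquad\Psi:=\Theta^{2b+1},\qquad\tilde G:=G+q^{-2b}\chi(q\langle t\rangle).$$
Both $\Psi$ and $\log(\tilde G/G)$ have $L_1$ norm $O(1/q)$. Hence $u:=\Pi_F(\Psi-\log(\tilde G/G))\to0$. For large $q$ the function
$$\ell:=\log(1+A\Gamma e^{-f-u})$$
satisfies $|\ell|\le|\Gamma|$ and $|\ell'|\le CN$. Define a smooth function $w$ by
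$$w(s+i/q):=\chi(Ms)\sum_{j=0}^{q-1}\mathcal L_i(j/q)\,\ell(s+j/q)\qquad\Big(|s|\le\frac1{2q},\ |i|\le b\Big),$$
and $w:=0$ elsewhere. Set
$$E:=e^{-w-\Psi},\qquad Y:=\tilde GE\,(e^{f+u}+A\Gamma),$$
so that
$$\log Y=[\log\tilde G+f+u-\Psi]+[\ell-w].$$

We claim that the Fourier coefficients of $\log Y$ on $F\cup B$ are negligible. Those of the first bracket vanish on $F$, by the choice of $u$. Its $l$th derivative is $O(q^{2b+1}M^l)$, so its coefficients on $B$ are $O(q^{2b+1-l})$ for every $l$.

For the second bracket, interpolation gives
$$\sum_{j=0}^{q-1}\big(g(\ell-w)\big)(s+j/q)=(1-\chi(Ms))\sum_{j=0}^{q-1}(g\ell)(s+j/q)$$
for $|s|\le1/(2q)$ and every trigonometric polynomial $g$ of degree at most $b$. The identity extends to $g=e(-kt)$ with $k\in q\mathbb Z+[-b,b]$, because $e(qt)$ is constant on the points $s+j/q$. For these $g$ the right side is negligible, by the decay of $\Gamma$. Integration in $s$ proves the claim.

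*Step 4: the size of the correction.* Within distance $1/M$ of the nodes, $w+\Psi\ge\frac12(C_0q)^{2b+1}$, so $E$ and $E'$ are negligible there. Elsewhere $E=\exp(-\Theta^{2b+1})$ with $|\Theta'|\le CN$. Thus $0<E\le1$ and $|E'|\le CN$ everywhere. We have
$$Y-x-h=x(e^u-1)+(\tilde GE-G)(e^{f+u}+A\Gamma).$$
The first term tends to zero in $C^1$. The second is supported in $\{\langle t\rangle\le(b+1)/q\}$. It is $O(q^{-2b})$, with derivative $O(q^{-2b}N)$, so its $C^\sigma$ norm is $O(q^{-2b}N^\sigma)=o(1)$.

*Step 5: exact optimality.* Put
$$Z:=S/(S+N^{-20}),\qquad x^+:=YZ\exp\big(-\Pi_{F\cup B}\log(YZ)\big).$$
Then $(x^+,F\cup B)$ is admissible. Since $\|\log Z\|_1=O(N^{-10})$, Step 3 shows that the exponent has $C^1$ norm $O(N^{-8})$, whereas $\|Y\|_{C^1}=O(N)$.

For $\langle t\rangle\ge1/N$, both $1-Z$ and $Z'$ are $O(N^{-17})$. For $\langle t\rangle\le1/N$ they are $O(N^{10})$, while $Y$ and $Y'$ are negligible. Hence $\|x^+-Y\|_{C^1}\to0$, and so $\|x^+-x-h\|_{C^\sigma}\to0$. As $h(\frac12)=A$, all the assertions hold for large $q$. □

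**THEOREM 5.2.** *There are a strictly positive $\bar x$, belonging to $C^\sigma$ for every $\sigma<1$, and a set $F$ of density zero such that $x_\infty\notin L_\infty$. Consequently $\|x_n\|_\infty\to\infty$.*

*Proof.* Start from
$$F^0:=\{1\},\qquad x^0:=(1-\cos2\pi t)(5+4\cos2\pi t)^2,\qquad\bar x^0:=x^0+\cos2\pi t\ge1 .$$
The calculation of Example 3.3 gives $\widehat{\log x^0}(1)=0$, so $(x^0,F^0)$ is admissible. Apply Lemma 5.1 repeatedly, with orders $\frac12\le\sigma_j\uparrow1$ and tolerances $\epsilon_j\le2^{-j-2}$, to obtain $(x^{j+1},F^{j+1})$ and $h^j$. Put
$$\bar x^{j+1}:=\bar x^j+x^{j+1}-x^j-h^j .$$
Then $\bar x^j\ge\frac12$ and $\bar x^j-x^j\in T_{F^j}$, so $x^j$ is the limit of $(\bar x^j,F^j)$. The densities $\bar x^j$ converge to some $\bar x$ in every $C^\sigma$ with $\sigma<1$, and $F:=\bigcup F^j$ has density zero. By Corollary 2.3, $x^j$ converges in $L_1$ to the limit $x_\infty$ of $(\bar x,F)$.

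Since $x^j(\frac12)>(6/5)^j$, there is an arc $J_j$ on which $x^j>(6/5)^j$. Choose the subsequent tolerances so small that $\|x_\infty-x^j\|_1\le|J_j|$. The mean of $x_\infty$ over $J_j$ is then at least $(6/5)^j-1$, so $x_\infty\notin L_\infty$. As $x_n\to x_\infty$ in $L_1$, no subsequence of $(x_n)$ is uniformly bounded. □

Thus, for strictly positive densities, $C^\sigma$ smoothness guarantees uniform convergence for every missing set when $\sigma>1$, and does not when $\sigma<1$. We leave open the case $\bar x\in C^1$, which is the hypothesis of [4, Corollary 5.6]. We also leave open whether the bounds $O(n^{-\alpha})$ of Theorem 2.2 can be improved by factors smaller than any power of $n$.
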